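# Classifying Spectral Positional Encodings for Graph Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Most positional encodings for graph transformers apply a function, or *filter*, to the spectrum of the random walk on the graph. Resistance distance, PageRank, heat kernels and random-walk probabilities all arise this way. So far they have been compared one pair at a time. We determine the entire order of distinguishing power among such encodings, for arbitrary sets of arbitrary filters, when the transformer also sees the edges. Each encoding has a *null space*, a rational vector space of measures. One encoding is at least as strong as another exactly when its null space is contained in the other's.

We also prove two further characterizations. A spectral encoding subsumes the shortest-path distance only if it subsumes every spectral encoding. From finitely many rational filters, the rational spectral statistics that a transformer can recover are exactly the linear combinations of products of two filters. For example, no transformer using shortest-path and resistance distances can count triangles, while a single heat kernel is as strong as all eigenspace projections together. All separations hold for unweighted, connected, regular graphs.

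## 1 Introduction

A graph transformer (GT) learns the structure of its input from a positional encoding, so the encoding limits which graphs it can tell apart. Two kinds are common.

**Relative positional encodings (RPEs)** label pairs of nodes. Apart from the shortest-path distance (SPD) (Ying et al., 2021), the usual choices are spectral. They include the resistance distance (RD) (Zhang et al., 2023), PageRank (Li et al., 2020), heat kernels (Choromanski et al., 2022), relative random-walk probabilities (RRWP) (Ma et al., 2023) and harmonic distances (Flora et al., 2026).

**Absolute positional encodings (APEs)** label nodes. Standard examples are the diagonals of the same matrices, such as return probabilities and heat kernel diagonals (Rampášek et al., 2022).

Black et al. (2024) reduced the comparison of GTs to the comparison of Weisfeiler-Lehman (WL) tests. They asked how specific encodings compare, and what information a transformer can extract from an encoding.

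The top of the hierarchy is well understood. The full list of eigenspace projections subsumes the usual distances and is strictly weaker than 3-WL (Zhang et al., 2024). Its power has been described through walk counts, logic and homomorphism counts (Rattan & Seppelt, 2023; Arvind et al., 2023; Gai et al., 2025).

Below the top, where practical encodings lie, the known results are individual comparisons (Ma et al., 2023; Stoll et al., 2025; Flora et al., 2026). Zhang et al. (2023) suggested that RD might subsume SPD and might determine the spectrum. The closest work to ours is that of Flora et al. (2026), who separate several truncated encodings. Their separation of RD from the eigenspace projections uses weighted graphs and withholds the adjacency matrix from the transformer.

**Our contributions.** We give criteria that decide these comparisons.

(1) We classify all spectral RPEs of the random-walk matrix (Theorem 3.1). Their order by distinguishing power is the reverse of the inclusion order on the subspaces of one explicit vector space. The filters need not be continuous or finite in number.

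(2) We place SPD in this order (Theorem 3.3). Only the strongest spectral RPE subsumes it. Adding SPD to a spectral RPE never makes it subsume another one that it did not subsume before.

(3) For rational filters, we determine which diagonal APEs and spectral sums can be computed from an RPE (Theorem 3.4).

(4) We apply these criteria to the encodings in common use (Section 4). Both suggestions about RD fail on unweighted regular graphs, even when the transformer sees the edges.

## 2 Positional Encodings and Graph Transformers

Graphs are finite, simple, unweighted and connected, and may carry node features. Unless stated otherwise they are also non-bipartite; see Remark 4.4. We write $A$ and $D$ for the adjacency and degree matrices, $d_u$ for the degree of $u$, $L=D-A$ for the Laplacian, and $P=D^{-1}A$ for the random-walk matrix.

### 2.1 Distinguishing Power

For an RPE $\psi$, the **$\psi$-WL test** colors each node by its feature and then repeats the update

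$$\chi^{(t+1)}(u)=\Big(\chi^{(t)}(u),\ \{\!\!\{(\chi^{(t)}(v),\psi(u,v)):v\in V\}\!\!\}\Big).$$

Two graphs are **indistinguishable** if their multisets of colors agree for every $t$. We write $\psi\succeq\psi'$, and say that $\psi$ **subsumes** $\psi'$, if $\psi$-WL distinguishes every pair that $\psi'$-WL does.

Suppose $\psi(u,v)$ reveals whether $u=v$. Then two graphs are $\psi$-WL indistinguishable iff no GT with RPE $\psi$ distinguishes them (Black et al., 2024, Lemma 3.6). Our results therefore apply to transformers of any depth and width. As in that framework, arithmetic is exact.

### 2.2 Spectral Encodings

**Definition 2.1.** A **filter** is any function $f:[-1,1]\to\mathbb R$. The **spectral RPE** of a set $F$ of filters is

$$\psi^F=\big(I,\ A,\ (f(P))_{f\in F}\big).$$

A **rational filter** is an element of $\mathbb Q(x)$ with no pole in $[-1,1)$. If it has a pole at $1$, its value there is taken to be $0$.

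The first two entries are the diagonal and combinatorial augmentations of Black et al. (2024). They reveal the degrees, so replacing $P$ by $D^{-1/2}AD^{-1/2}$ gives an equally strong test.

RRWP has the filters $x,\dots,x^k$. PageRank has the filter $\alpha/(1-(1-\alpha)x)$, and the heat kernel has $e^{-t(1-x)}$. On a $d$-regular graph, $L=d(I-P)$. There, RD and the $k$-harmonic distance come from the filters $(1-x)^{-1}$ and $(1-x)^{-k}$, up to a power of $d$. A spectral distance and its diagonally augmented kernel are equally strong (Black et al., 2024, Theorem 4.2).

### 2.3 Null Spaces

A **measure** will mean a finitely supported signed measure on $\mathbb R$. It is **rational** if all its moments $\int x^k\,d\mu$, $k\ge0$, are rational.

In that case $\int(z-x)^{-1}d\mu(x)$ is a rational function of $z$ whose expansion at infinity has rational coefficients, so it lies in $\mathbb Q(z)$. Hence there are countably many rational measures, their atoms and weights are algebraic, and their supports are closed under Galois conjugation.

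**Definition 2.2.** Let $\mathcal M$ be the $\mathbb Q$-vector space of rational measures on $(-1,1)$ with $\int d\mu=\int x\,d\mu=0$. The **null space** of $F$ is

$$\mathcal N(F)=\Big\{\mu\in\mathcal M:\int f\,d\mu=0\text{ for all }f\in F\Big\}.$$

We call $F$ **complete** if $\mathcal N(F)=0$.

The set of all filters is complete. It corresponds to the full list of eigenvalues and eigenspace projections.

## 3 Comparison of Spectral Encodings

Proofs for this section are in Appendix A.

### 3.1 Main Result: RPE vs. RPE

**Theorem 3.1 (Classification).** *For any sets of filters $F$ and $F'$, the following are equivalent.*

1. $\mathcal N(F)\subseteq\mathcal N(F')$.
2. $\psi^F\succeq\psi^{F'}$.
3. *$(\psi^F,\mathrm{SPD})\succeq\psi^{F'}$ on regular graphs without features.*

*Moreover, every subspace of $\mathcal M$ is the null space of a single filter.*

Under condition 1, each entry of $\psi^{F'}$ can be read from the same entry of $\psi^F$ and the degrees. So a transformer can match another spectral RPE only if its own RPE already contains that one entry by entry.

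The theorem rests on a construction that isolates one measure at a time. Let $\mu_{uv}$ be the rational measure defined by $f(P)_{uv}=\int f\,d\mu_{uv}$.

**Theorem 3.2 (Realization).** *Let $0\ne\mu\in\mathcal M$ and $F_\mu=\{f:\int f\,d\mu=0\}$. There are pairs $(G_0,H_0)$ and $(G_1,H_1)$ of regular graphs, with equal order and degree within each pair, such that the following hold.*

*(a) The first pair is $\psi^{F_\mu}$-WL indistinguishable and the second is $(\psi^{F_\mu},\mathrm{SPD})$-WL indistinguishable. This remains true if each node $u$ has the feature $\mu_{uu}$.*

*(b) For every $g\notin F_\mu$, the two graphs of each pair have different multisets of off-diagonal entries of $g(P)$.*

*(c) $G_0$ and $H_0$ have different multisets of shortest-path distances.*

We build a signed network whose spectral measure between two terminals is a multiple of $\mu$. We join three copies in parallel and twist one of them, and then we remove the weights. The twist is that of Cai, Fürer & Immerman (1992). Twists along parallel paths are also central to the analysis of Gai et al. (2025). The additional work here lies in prescribing the measure exactly and in keeping exact identities when the weights are removed.

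### 3.2 RPE vs. Shortest-Path Distance

**Theorem 3.3.** *For any set of filters $F$, we have $\psi^F\succeq\mathrm{SPD}$ iff $F$ is complete. Equivalently, $\psi^F$ subsumes SPD iff it subsumes every spectral RPE.*

It is known that full spectral information subsumes SPD (Ma et al., 2023; Zhang et al., 2024). The converse is the new part. Theorems 3.1 and 3.3 decide every comparison among the encodings $\psi^F$ and $(\psi^F,\mathrm{SPD})$.

### 3.3 RPE vs. APE

The **diagonal APE** of a filter $g$ is $u\mapsto g(P)_{uu}$. By Theorem 3.2(a), the separations in Theorem 3.1 persist when all diagonal APEs are supplied.

In the other direction, an RPE yields diagonal APEs beyond those of its own filters. Let $F^{(2)}$ be the $\mathbb Q$-span of the products $ff'$ with $f,f'\in F\cup\{1,x\}$.

**Theorem 3.4.** *Let $F$ be a finite set of rational filters and $g$ a rational filter. The following are equivalent.*

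1. *$g\in F^{(2)}$, as a rational function.*
2. *Any two $\psi^F$-WL indistinguishable graphs have the same multiset of pairs $(\text{feature of }u,\ g(P)_{uu})$.*
3. *Any two $(\psi^F,\mathrm{SPD})$-WL indistinguishable regular graphs have the same value of $\operatorname{tr}g(P)$.*

## 4 Comparing Graph Transformers with Common Encodings

Proofs for this section are in Appendix B. The table summarizes the results, with $I$ and $A$ included in every row.

| Encoding | Subsumes SPD | Lengths of closed walks it counts on regular graphs |
|---|---|---|
| RRWP with $k$ steps | no | at most $2k$ |
| RD and finitely many integer harmonic distances | no | at most $2$ |
| PageRank with finitely many rational $\alpha$ | no | at most $2$ |
| All of the above together | no | at most $2k$ |
| Heat kernel at one rational time $t>0$ | yes | all |

### 4.1 Resistance Distance, PageRank and Random Walks

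**Corollary 4.1.** *Let $F$ be a finite set of rational filters, and let $g$ be continuous on $(-1,1)$. Then $\psi^F\succeq\psi^{\{g\}}$ iff $g$ is a real linear combination of $F\cup\{1,x\}$ on $(-1,1)$. The same criterion holds for $(\psi^F,\mathrm{SPD})$. Furthermore, $\psi^F\not\succeq\mathrm{SPD}$, even on regular graphs.*

The functions $x^k$, $(1-x)^{-k}$ and $(1-(1-\alpha)x)^{-1}$ are linearly independent. So each new walk length, harmonic order or rational PageRank parameter strictly strengthens a finite stack of the others.

Zhang et al. (2023) showed that SPD does not subsume RD. The two are therefore incomparable, as the experiments of Black et al. (2024) suggested, and supplying the edges does not change this.

**Corollary 4.2.** *Fix $k\ge1$. Let $\psi$ consist of SPD, RRWP with $k$ steps, and finitely many bounded-at-infinity rational filters, such as those of RD, integer harmonic distances and rational PageRank. On regular graphs, $\psi$-WL determines the number of closed walks of length $\ell$ iff $\ell\le2k$.*

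In particular, no such encoding determines the spectrum. The case $k=1$ shows that Graphormer-GD (Zhang et al., 2023), which uses SPD and RD, cannot count triangles.

### 4.2 Heat Kernels

**Corollary 4.3.** *The heat kernel at any one algebraic time $t>0$ is complete. PageRank with parameter $\alpha\in(0,1)$ is complete iff $\alpha$ is transcendental.*

The first statement is an application of the Lindemann–Weierstrass theorem, which Ballini & Deniskin (2021) used in the same way for subgraph centrality. The argument also applies to $e^{-tL}$. Thus one heat kernel can replace the $2n-1$ kernels in Theorem 4.9 of Black et al. (2024).

**Remark 4.4.** Bipartite graphs are excluded only to remove the eigenvalue $-1$ from the implication $1\Rightarrow2$ of Theorem 3.1 and the "if" part of Theorem 3.3. The positive statements about rational filters and heat kernels hold for all connected graphs, with the same proofs.

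## 5 Conclusion and Open Questions

Comparing spectral RPEs is a problem in linear algebra over $\mathbb Q$. For rational filters, a transformer obtains exactly the linear span of its filters as RPEs, and exactly the span of their pairwise products as APEs.

Three questions remain. Our separating graphs have large degree, and the order may be different under a fixed degree bound. Corollary 4.3 depends on exact arithmetic, and we do not know how much precision it needs. Finally, we have not classified arbitrary filters of the unnormalized Laplacian. The criterion of Corollary 4.1 fails there, because the entrywise integer part of $L^2+(I+L)^{-1}$ is $L^2$.

## A Details from Section 3

Subtracting a constant from a filter changes neither its test nor its null space. It changes a diagonal APE only by that constant. **In this appendix, the filters $f$ and $g$ therefore satisfy $f(0)=g(0)=0$.** We write $|S|$ for the entrywise absolute value of $S$, and $J$ for an all-ones matrix.

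### A.1 Stable Colorings

A coloring $c$ of $V_G\sqcup V_H$ is **$\psi$-stable** if it has the same multiset of colors on both graphs, and $c(u)$ determines both the feature of $u$ and the multiset $\{\!\!\{(c(v),\psi(u,v))\}\!\!\}$. Here $v$ ranges over the graph containing $u$.

**Lemma A.1.** *$G$ and $H$ are $\psi$-WL indistinguishable iff they have a $\psi$-stable coloring.*

*Proof.* The WL partition of $V_G\sqcup V_H$ eventually stops changing. For indistinguishable graphs it is then stable. Conversely, a stable coloring determines $\chi^{(t)}$ for every $t$, by induction. ∎

**Lemma A.2.** *Let $c$ be $\psi^F$-stable. Suppose $c(u)=c(u')$, $c(v)=c(v')$ and $\psi^F(u,v)=\psi^F(u',v')$. Then $\mu_{uv}-\mu_{u'v'}\in\mathcal N(F)$.*

*Proof.* Colors determine degrees, so both graphs have the same number $|E|$ of edges. The measure $\mu_{uv}$ has no atom at $-1$, and its atom at $1$ has weight $d_v/(2|E|)$. Its mass is $I_{uv}$, its first moment is $A_{uv}/d_u$, and $\int f\,d\mu_{uv}=f(P)_{uv}$ for $f\in F$. All these quantities agree with those of $\mu_{u'v'}$. ∎

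### A.2 Removing Weights

A **weighted graph** is a symmetric nonnegative rational matrix $W$, indexed by a set $T$ with $|T|\ge2$, that has unit row sums, positive diagonal and connected support.

Weighted graphs $W,W'$ on $T$ are **$F$-matched** by a coloring $c$ of $T$ if the multiset

$$\{\!\!\{(c(j),\,I_{ij},\,W_{ij},\,(f(W)_{ij})_{f\in F}):j\in T\}\!\!\}$$

depends only on $c(i)$ and is unchanged when $W$ is replaced by $W'$.

We turn $W$ and $W'$ into simple graphs as follows. Let $m$ be a common denominator of their entries, and let $\Omega=\mathbb Z_2^r$ with $2^r>m$. Order the nonzero elements of $\Omega$, and let $B(w)$ consist of the first $mw$ of them. Define $G(W)$ on $T\times\Omega^T$ by

$$(i,u)\sim(j,v)\iff u_j+v_i\in B(W_{ij}).$$

This relation is symmetric, and it has no loops because $0\notin B(W_{ii})$. With $M=|\Omega^T|$, every degree is $mM/|\Omega|$. We call $\{i\}\times\Omega^T$ **block** $i$.

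Suppose $j\neq i$ and $W_{ij}>0$. Any two nodes of block $i$, equal or not, are joined by a walk of length three through two nodes of block $j$. This is because the coordinates $i$ and $j$ of those two nodes can be chosen independently. So $G(W)$ is connected and non-bipartite.

We next compute the filters of $G(W)$. For a nontrivial character $\chi$ of $\Omega$, put $\theta_\chi(w)=\frac1m\sum_{b\in B(w)}\chi(b)$. Fourier expansion of the indicator of $B(W_{ij})$ gives

$$M\,P_{(i,u),(j,v)}=W_{ij}+\sum_{\chi\ne1}\theta_\chi(W_{ij})\,\chi(u_j)\chi(v_i).$$

Let $e_{ij\chi}$ be the function equal to $\chi(u_j)$ on block $i$ and zero elsewhere. These functions and the block indicators are mutually orthogonal, each with squared norm $M$. The matrix $P$ acts as $W$ on the span of the indicators. It sends $e_{ji\chi}$ to $\theta_\chi(W_{ij})e_{ij\chi}$, and it vanishes on the orthogonal complement of all these functions.

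Let $f_{\rm ev}$ and $f_{\rm odd}$ be the even and odd parts of $f$. It follows that, for $i\ne j$,

$$M f(P)_{(i,u),(j,v)}=f(W)_{ij}+\sum_{\chi\ne1}f_{\rm odd}(\theta_\chi(W_{ij}))\,\chi(u_j+v_i),\tag{1}$$

$$M f(P)_{(i,u),(i,v)}=f(W)_{ii}+\sum_{\chi\ne1}\Big[f(\theta_\chi(W_{ii}))\,\chi(u_i+v_i)+\sum_{l\ne i}f_{\rm ev}(\theta_\chi(W_{il}))\,\chi(u_l+v_l)\Big].\tag{2}$$

**Lemma A.3.** *Let $W,W'$ be $F$-matched by $c$. Then $(i,u)\mapsto c(i)$ is a $\psi^F$-stable coloring of $G(W)$ and $G(W')$. If $W$ and $W'$ are entrywise positive, it is $(\psi^F,\mathrm{SPD})$-stable. For every filter $g$,*

$$\operatorname{tr}g(P_{G(W)})-\operatorname{tr}g(P_{G(W')})=\operatorname{tr}g(W)-\operatorname{tr}g(W').$$

*Proof.* Take nodes $(i,u)$ and $(i',u')$, each from either graph, with $c(i)=c(i')$. The matching gives a color-preserving permutation $\tau$ of $T$ with $\tau i=i'$. It carries the weights and $F$-values of row $i$ to those of row $i'$.

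We lift $\tau$ to nodes. For $j\ne i$, map block $j$ to block $\tau j$ by any bijection $v\mapsto v'$ with $u'_{\tau j}+v'_{i'}=u_j+v_i$. Map block $i$ to block $i'$ by requiring $u'_{\tau l}+v'_{\tau l}=u_l+v_l$ for all $l$. This map preserves colors, equality and adjacency. By (1) and (2), it preserves $F$-values.

Now let all weights be positive. Nodes $(i,u)$ and $(j,v)$ in different blocks have a common neighbor in block $i$, so adjacency determines their distance. Nodes $(i,u)$ and $(i,v)$ are at distance at most three. They have a common neighbor iff $u_l+v_l\in B(W_{il})+B(W_{il})$ for some $l$. The map preserves this condition, so it preserves distances.

Finally, sum (2) over the diagonal. The terms other than $\operatorname{tr}g(W)$ depend only on the multisets of diagonal and off-diagonal weights, which agree. ∎

### A.3 Lifts

Let $\Gamma$ be an elementary abelian $2$-group. Suppose each character $\chi$ of $\Gamma$ is assigned a symmetric rational matrix $S_\chi$ indexed by a set $U$. Unassigned characters receive the zero matrix. The **lift** is the matrix

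$$W=\sum_\chi S_\chi\otimes\frac{\chi\chi^T}{|\Gamma|}$$

on $U\times\Gamma$. The second factors are mutually orthogonal rank-one projections. Hence

$$|\Gamma|\,f(W)_{(a,\gamma),(b,\gamma')}=\sum_\chi f(S_\chi)_{ab}\,\chi(\gamma+\gamma'),\qquad \operatorname{tr}f(W)=\sum_\chi\operatorname{tr}f(S_\chi).\tag{3}$$

We write $C$ for the matrix of the trivial character. If $C$ has unit row sums and $C\ge\sum_{\chi\ne1}|S_\chi|$ entrywise, then $W$ is nonnegative with unit row sums.

### A.4 Realizing a Measure: Proof of Theorem 3.2

Let $k\ge2$ be the order of the first nonzero moment of $\mu$.

**Lemma A.4.** *There are a symmetric rational matrix $S$, disjoint nonempty index sets $Y$ and $Z$, and a constant $\kappa>0$ with the following properties.*

1. *$f(S)_{ab}=\kappa\int f\,d\mu$ for every filter $f$ and all $a\in Y$, $b\in Z$.*
2. *$S$ vanishes on $(Y\cup Z)^2$. The row sums of $|S|$ are less than $1$, and less than $1/3$ on $Y\cup Z$.*
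3. *The support of $S$ is connected, and $Y$ and $Z$ are at distance $k$ in it. The product of the entries has the same sign along every walk of length $k$ from $Y$ to $Z$.*

*Proof.* We start from a Jacobi matrix, couple two copies of it through $\mu$, and then symmetrize.

Let $\Lambda=\{0\}\cup\operatorname{supp}\mu\cup(-\operatorname{supp}\mu)$ and $s=|\Lambda|$. The polynomial $p_s=\prod_{\lambda\in\Lambda}(x-\lambda)$ has rational coefficients. Also $k<s$, since the first $s$ moments determine a measure on $\Lambda$.

Let $\nu$ be a rational mixture of $\delta_0$ and the uniform distribution on $\Lambda$. Give the latter a positive weight so small that $\int(1-x)^{-1}d\nu<3/2$.

The form $\int pq\,d\nu$ is a rational inner product on $R=\mathbb Q[x]/(p_s)$. Since $\nu$ is symmetric, its monic orthogonal polynomials satisfy

$$xp_0=p_1,\qquad xp_a=p_{a+1}+\beta_ap_{a-1},\qquad \beta_a>0\quad(1\le a<s).$$

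Define $K_0$ by $xp_a=\sum_b(K_0)_{ab}p_b$ in $R$. This matrix is nonnegative and has spectrum $\Lambda\subset(-1,1)$.

For a small rational $\eta>0$, the vector $h=(I-K_0)^{-1}(e_0+\eta\mathbf 1)$ is positive and rational. In the basis $q_a=p_a/h_a$, multiplication by $x$ has a nonnegative matrix whose $a$th row sum is $1-(\delta_{a0}+\eta)/h_a<1$. As $\eta\to0$, we have $h_0\to\int(1-x)^{-1}d\nu<3/2$. So we may fix $\eta$ such that row $0$ has sum less than $1/3$.

On $R\oplus R$, consider the rational form

$$\langle(p,p'),(q,q')\rangle_\varepsilon=\int(pq+p'q')\,d\nu+\varepsilon\int(pq'+p'q)\,d\mu .$$

It is positive definite for small rational $\varepsilon>0$, and multiplication by $x$ is self-adjoint. List the vectors $(q_a,0)$ and $(0,q_a)$, beginning with

$$y=(q_0,0),\ (q_1,0),\ \dots,\ (q_{k-1},0),\ z=(0,q_0).$$

These first $k+1$ vectors are orthogonal for every $\varepsilon$, by the choice of $k$. Gram–Schmidt without normalization leaves them unchanged. It produces a rational orthogonal basis that tends to the original list as $\varepsilon\to0$.

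Let $K$ be the matrix of multiplication by $x$ in this basis. Then

$$f(K)_{ab}=\frac{\langle fa,b\rangle_\varepsilon}{\langle b,b\rangle_\varepsilon}.$$

In particular, $f(K)_{yz}=\varepsilon\int f\,d\mu$, and $K$ vanishes on $\{y,z\}^2$. For small $\varepsilon$, continuity gives the strict row-sum bounds of item 2 for $|K|$.

For $a\le k-2$, the row of $(q_a,0)$ is supported on $(q_{a\pm1},0)$. So the displayed list is the only possible walk from $y$ to $z$ of length at most $k$. It is a walk, because $(K^k)_{yz}\ne0$. Discard all components of the support except the one containing this walk.

Choose positive integers $\pi_a$ proportional to $1/\langle a,a\rangle_\varepsilon$. Then $K_{ab}/\pi_b$ is symmetric in $a$ and $b$. Replace each index $a$ by $\pi_a$ copies, and let $S$ have the entry $K_{ab}/\pi_b$ between any copy of $a$ and any copy of $b$. This preserves absolute row sums, and the corresponding entry of $f(S)$ is $f(K)_{ab}/\pi_b$. Take $Y$ and $Z$ to be the copies of $y$ and $z$. ∎

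**The construction.** Take three copies of $S$, identified along $Y\cup Z$ and otherwise disjoint. Let $U$ be the resulting index set, and let $S_1,S_2,S_3$ be the copies extended by zero. Put

$$C=|S_1|+|S_2|+|S_3|+\omega J+\Delta,$$

where $\omega\ge0$ is a small rational and the diagonal matrix $\Delta$ makes the row sums one. By Lemma A.4(2), the diagonal of $\Delta$ is positive.

Let $\chi_1,\chi_2,\chi_3$ be the nontrivial characters of $\Gamma=\mathbb Z_2^2$. Let $W$ be the lift of $(C,S_1,S_2,S_3)$. Define $W'$ in the same way after negating the rows and columns of $S_1$ indexed by $Z$.

Both matrices are positive within each fiber $\{a\}\times\Gamma$, and $C$ has connected support. So both are weighted graphs. The pair $(G(W),G(W'))$ is $(G_0,H_0)$ when $\omega=0$, and $(G_1,H_1)$ when $\omega>0$.

Call $(a,b)\in U^2$ **special** if one index lies in $Y$ and the other in $Z$. We compare (3) for $W$ and $W'$.

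- If $(a,b)$ is not special, the formula changes only when one index is in $Z$ and the other belongs to the first copy alone. Then $\chi_1$ is the only nontrivial character that contributes. Translating $\gamma'$ by an element outside $\ker\chi_1$ undoes the change for all filters at once.
- If $(a,b)$ is special, put $\alpha_f=\kappa\int f\,d\mu$. As $\gamma'$ varies, the entries of $4f(W)$ and $4f(W')$ form the respective multisets

$$f(C)_{ab}+\alpha_f\{\!\!\{3,-1,-1,-1\}\!\!\}\quad\text{and}\quad f(C)_{ab}+\alpha_f\{\!\!\{-3,1,1,1\}\!\!\}.\tag{4}$$

**Proof of (a).** We have $\alpha_f=0$ for every $f\in F_\mu$, including $f=x$. So $W$ and $W'$ are $F_\mu$-matched by $c(a,\gamma)=a$, and Lemma A.3 applies. By (2) and (3), for every filter $f$, the diagonal entry of $f(P)$ at a node is determined by its color and is the same in both graphs. The coloring therefore remains stable with the features $\mu_{uu}$.

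**Proof of (b).** By (1) and (2), the pairs of blocks over non-special pairs contribute the same multiset of entries of $g(P)$ in both graphs. The diagonal entries also agree.

Over special pairs, all weights equal $\omega/4$. The character sum in (1) therefore runs over one fixed multiset for every such pair of blocks. Since $\alpha_g\ne0$, (4) shows that the largest entry contributed by the special pairs differs between the two graphs. So the full multisets of off-diagonal entries differ.

**Proof of (c).** Let $\omega=0$ and $g=(1+x)^k-1$. For distinct nodes, the entry of $g(P)$ is zero iff their distance exceeds $k$. As in (b), we need only count zeros over special pairs. There the weights vanish, so (1) reduces to the entry of $g(W)$ or $g(W')$.

Every walk from $Y$ to $Z$ in the support of $C$ contains a walk from $Y$ to $Z$ inside one copy of $S$. So the walks of length at most $k$ are exactly the shortest walks of the three copies. By Lemma A.4(3),

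$$g(C)_{ab}=3(|S|^k)_{ab}=3\,|(S^k)_{ab}|=3|\alpha_g|>0 .$$

Exactly one of the two multisets in (4) contains zero, and the sign of $\alpha_g$ decides which. Hence $G_0$ and $H_0$ have different numbers of pairs at distance greater than $k$. ∎

### A.5 Classification: Proof of Theorems 3.1 and 3.3

*Proof of Theorem 3.1.* Assume 1. By Lemma A.2, every $\psi^F$-stable coloring is $\psi^{F'}$-stable, which gives 2. The same argument works with SPD added to both encodings. Clearly 2 implies 3.

If 1 fails, choose $\mu\in\mathcal N(F)$ and $g\in F'$ with $\int g\,d\mu\ne0$. The pair $(G_1,H_1)$ violates 3, because one round of $\psi^{F'}$-WL determines the multiset of off-diagonal entries of $g(P)$.

Now let $\mathcal N\subseteq\mathcal M$ be any subspace. Since $\mathcal M$ is countable, there is a $\mathbb Q$-linear map $\ell:\mathcal M\to\mathbb R$ with kernel $\mathcal N$. Rational measures that are independent over $\mathbb Q$ are independent over $\mathbb R$, because their moment sequences are rational. So $\ell$ extends to a real linear functional on all measures. The filter $f(\lambda)=\ell(\delta_\lambda-\delta_0)$ has null space $\mathcal N$. ∎

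*Proof of Theorem 3.3.* If $\mathcal N(F)=0$, then Lemma A.2 gives $\mu_{uv}=\mu_{u'v'}$. The distance from $u$ to $v$ is the order of the first nonzero moment of $\mu_{uv}$. So every $\psi^F$-stable coloring is SPD-stable.

If $0\ne\mu\in\mathcal N(F)$, the pair $(G_0,H_0)$ shows that $\psi^F\not\succeq\mathrm{SPD}$. The last assertion follows from Theorem 3.1. ∎

### A.6 Products of Two Filters: Proof of Theorem 3.4

Assume 1, and take a $\psi^F$-stable coloring. For $f,f'\in F\cup\{1,x\}$, reversibility of the walk gives

$$(ff')(P)_{uu}=\sum_v\frac{d_u}{d_v}\,f(P)_{uv}\,f'(P)_{uv}.$$

This is determined by the color of $u$. Changing the value of a filter at $1$ adds a multiple of $d_u/(2|E|)$, which is also determined. This proves 2, and 2 clearly implies 3.

For the remaining implication, assume $g\notin F^{(2)}$. We may assume $x\in F$. Write $F(S)_{ab}$ for the vector $(f(S)_{ab})_{f\in F}$. By Lemma A.3, it suffices to find positive $F$-matched weighted graphs with different $g$-traces.

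We first find two small matrices whose traces agree on $F^{(2)}$ but not on $g$. We then cancel all remaining differences between their entries by twists, which do not change traces.

Let $N$ be a large integer. All implied constants are independent of $N$. The matrices will have norm $O(1/N)$, and there will be $O(\log^3N)$ twists at each node. This leaves room to make the row sums one.

#### Step 1: Matching traces

**Lemma A.5.** *For some fixed $n$ and all large $N$, there are symmetric rational $n\times n$ matrices $S^\pm$, of norm $O(1/N)$ and with a common denominator $N^{O(1)}$, such that*

$$\operatorname{tr}h(S^+)=\operatorname{tr}h(S^-)\quad(h\in F^{(2)}),\qquad \operatorname{tr}g(S^+)\ne\operatorname{tr}g(S^-).$$

*Proof.* Evaluations at rational points of $(-1,1)$ span the dual of $\mathcal V=F^{(2)}+\mathbb Qg$. So some measure $\mu$ on such points, with rational weights, annihilates $F^{(2)}$ but not $g$. Put $\phi(x)=\int(x-y)^{-1}d\mu(y)$. This is $O(x^{-2})$ at infinity, because $1\in F^{(2)}$.

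Let $\mathcal P\subset\mathbb C$ be the set of poles of members of $\mathcal V$. Let $e\ge1$ bound their pole orders, including at infinity. For $\zeta\in\mathcal P$ put $s_\zeta=x-\zeta$, and put $s_\infty=1/x$. For a parameter $t$, define a power series in $s_\zeta$ with constant term $1$ by

$$E_\zeta=\exp\Big(t\int_\zeta^x\phi\Big),\qquad \zeta\in\mathcal P\cup\{\infty\}.$$

Let $n_0=(e+1)|\mathcal P|+e$. For $c\in\mathbb C^{n_0}$, put

$$\rho_c(x)=1-\sum_{i=1}^{n_0}\frac{c_i}{x-i/N}.$$

Set $c^-_i=1/N$, and require of $c^+$ that

$$\rho_{c^+}\equiv\rho_{c^-}E_\zeta\pmod{s_\zeta^{\,e+1}}\qquad\text{for all }\zeta\in\mathcal P\cup\{\infty\}.\tag{5}$$

The constant term at infinity agrees automatically, so (5) consists of $n_0$ linear equations in $n_0$ unknowns. For a solution of the homogeneous system, the numerator of $\sum_i c_i/(x-i/N)$ has degree less than $(e+1)|\mathcal P|$. It also has $(e+1)|\mathcal P|$ zeros, counted with multiplicity, so it vanishes. Thus (5) has a unique solution.

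Galois conjugation permutes the equations. Treating $N$ and $t$ as indeterminates, we conclude that each $c_i^+-c_i^-$ lies in $t\,\mathbb Q(N)[t]$. Set $t=N^{-b}$ for a large fixed integer $b$. Then $0<c_i^+\le2/N$, and the denominators are $N^{O(1)}$.

By the four-square theorem, $c_i^\pm$ is the squared norm of a vector in $\mathbb Q^4$ with denominator $N^{O(1)}$. Concatenate these vectors into $w_\pm$, and set

$$S^\pm=\operatorname{diag}(i/N)\otimes I_4+w_\pm w_\pm^T .$$

The ratio of the characteristic polynomials of $S^+$ and $S^-$ is $\rho_{c^+}/\rho_{c^-}$. Their eigenvalues are $O(1/N)$ and so avoid $\mathcal P$. For $h\in\mathcal V$, the residue theorem and (5) give

$$\operatorname{tr}h(S^+)-\operatorname{tr}h(S^-)=-\sum_\zeta\operatorname{Res}_\zeta\, h\,d\log\frac{\rho_{c^+}}{\rho_{c^-}}=-t\sum_\zeta\operatorname{Res}_\zeta\, h\phi\,dx=t\int h\,d\mu,$$

where the sums run over $\mathcal P\cup\{\infty\}$. ∎

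#### Step 2: Making the rows alike

Index $S=S^\pm$ by $\mathbb Z_n$. Define $\widetilde S$ on $\mathbb Z_n\times\{\pm1\}^n$ by

$$\widetilde S_{(a,\epsilon),(b,\epsilon')}=2^{-n}\sum_{r\in\mathbb Z_n}\epsilon_r\epsilon'_r\,S_{a+r,b+r}.$$

This is a lift, so $f(\widetilde S)$ is given by the same formula with $f(S)$ in place of $S$. Reindexing by $a+r$ shows that all rows of $F(\widetilde S)$ have the same multiset of entries. Every diagonal entry of $f(\widetilde S)$ equals $2^{-n}\operatorname{tr}f(S)$.

Consequently, $F(\widetilde S^+)$ and $F(\widetilde S^-)$ have the same diagonal. Their rows also have the same second moments, because

$$\sum_b f(\widetilde S)_{ab}\,f'(\widetilde S)_{ab}=2^{-n}\operatorname{tr}(ff')(S).\tag{6}$$

#### Step 3: Decomposing the difference

We record signed multisets of vectors in the group ring $\mathbb Z[\mathbb Q^D]$, where $[x][y]=[x+y]$. Put $\sigma(x)=[x]-[-x]$. A **move** is a product $\sigma(x_1)\sigma(x_2)\sigma(x_3)\sigma(x_4)$. The negative of a move is a move.

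**Lemma A.6.** *Fix $D$ and $q$. Let $x_1,\dots,x_q,y_1,\dots,y_q\in\mathbb Z^D$ have entries bounded in absolute value by $H\ge2$, and suppose $\sum x_ix_i^T=\sum y_iy_i^T$. Then $\sum\sigma(x_i)^2-\sum\sigma(y_i)^2$ is a sum of $O(\log^3H)$ moves whose arguments have entries $O(H)$.*

*Proof.* The expression $b(x,y)=\sigma(x)\sigma(y)$ is symmetric, and odd in each argument. Direct expansion gives

$$b(x+x',y)-b(x,y)-b(x',y)=\sigma\big(\tfrac x2\big)\,\sigma\big(\tfrac{x'}2\big)\,\sigma\big(\tfrac{x+x'}2\big)\,\sigma(y).$$

So each use of additivity of $b$ costs one move.

Expand all coordinates in binary. After $O(\log^2H)$ moves, the given expression becomes a sum of $O(\log^2H)$ terms $\pm b(2^ie_a,2^je_{a'})$ with $a\le a'$. Two moves interchange $b(2x,y)$ and $b(x,2y)$. With $O(\log H)$ moves per term, we may therefore replace each term by $\pm b_{aa'}(i+j)$, where

$$b_{aa'}(l)=b\big(2^{\lfloor l/2\rfloor}e_a,\ 2^{\lceil l/2\rceil}e_{a'}\big).$$

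Fix $a,a'$, and let $c_l$ be the resulting coefficient of $b_{aa'}(l)$. The hypothesis says that $\sum_lc_l2^l=0$. So the lowest nonzero coefficient is even, and it is not the only nonzero coefficient. One move replaces $2b_{aa'}(l)$ by $b_{aa'}(l+1)$.

Carry upward in this way. There are $O(\log H)$ levels, and $\sum_l|c_l|=O(\log^2H)$ never increases. After $O(\log^3H)$ moves all coefficients vanish. Every argument used has entries $O(H)$. ∎

Among the entries of $F(\widetilde S^\pm)$, choose a basis $z_1,\dots,z_D$ of their span with the largest volume. Here $D\le|F|$. By Cramer's rule, every entry has coordinates in $[-1,1]$ in this basis. These coordinates have a common denominator $H=N^{O(1)}$, since the matrix sizes and the filters are fixed.

We have $[z]+[-z]=\sigma(z/2)^2+2[0]$. By (6), we may apply Lemma A.6 to the halves of the entries in one row of each matrix, with coordinates scaled by $2H$. The difference between the two sign-symmetrized rows is thus a sum of $O(\log^3N)$ moves. Their arguments have the form $\sum c_iz_i$ with rational $c_i=O(1)$.

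Let $m$ be a large constant, and put $R^\pm=\widetilde S^\pm\otimes J_m/m$. This divides each entry of $F(\widetilde S^\pm)$ by $m$ and repeats it $m$ times in its row. The size $p=mn2^n$ of $R^\pm$ is even and fixed, and $\operatorname{tr}g(R^+)\ne\operatorname{tr}g(R^-)$. The multiset

$$\xi^\pm=\sum_{b\ne a}\big([F(R^\pm)_{ab}]+[-F(R^\pm)_{ab}]\big)$$

does not depend on $a$. The omitted diagonal entries agree for the two signs. Rescaling the moves and repeating each one $4m$ times gives

$$4(\xi^+-\xi^-)=\sum_{r=1}^{K}\sigma(x_{r1})\sigma(x_{r2})\sigma(x_{r3})\sigma(x_{r4}),\qquad K=O(\log^3N).\tag{7}$$

Each $x_{rs}$ has the form $\frac1m\sum c_iz_i$, with $|c_i|$ bounded independently of $m$ and $N$.

#### Step 4: Realizing the arguments

**Lemma A.7.** *If $m$ is large enough, each $x_{rs}$ equals $F(Q_{rs})_{12}$ for a symmetric rational matrix $Q_{rs}$ of size $O(1)$ and norm $O(1/N)$. Some permutation of the indices preserves $Q_{rs}$ and exchanges $1$ and $2$.*

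*Proof.* Write $z_i=F(M_i)_{a_ib_i}$ with $M_i\in\{\widetilde S^+,\widetilde S^-\}$. Put

$$M=\bigoplus_iM_i,\qquad \alpha=\frac1{2D}\bigoplus_ie_{a_i},\qquad \beta=\frac Dm\bigoplus_ic_ie_{b_i}.$$

Let $u_1=(\alpha,\beta)$ and $u_2=(\beta,\alpha)$. Then $u_1^TF(M\oplus M)u_2=x_{rs}$.

For large $m$, the matrix $E=I-u_1u_1^T-u_2u_2^T$ is positive definite. It is invariant under exchanging the two summands. Diagonalizing its quadratic form over $\mathbb Q$ and using four squares, write $E/2$ as a sum of $O(1)$ terms $ww^T$ with $w$ rational.

Let $\Phi$ have as its columns $u_1$, $u_2$, these vectors $w$, and their images under the exchange. Then $\Phi\Phi^T=I$. So $Q_{rs}=\Phi^T(M\oplus M)\Phi$ satisfies $f(Q_{rs})=\Phi^Tf(M\oplus M)\Phi$. The exchange commutes with $M\oplus M$ and permutes the columns as required. ∎

Pad the matrices $Q_{rs}$ with zeros so that they all have the same size $p'+2$.

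#### Step 5: Assembly

Let $X=\{1,\dots,p\}^{K+1}$, with coordinates numbered $0,\dots,K$. A **line** in direction $r$ is obtained by fixing all other coordinates. Partition each line into pairs according to the values $\{1,2\},\{3,4\},\dots$ of its free coordinate. Give each line its own $2pp'$ **private** nodes. Let $U$ consist of $X$ and all private nodes.

Choose $\Gamma$ with independent characters $\chi_0$ and $\chi_{r1},\chi_{r2},\chi_{r3}$ for $1\le r\le K$. Put $\chi_{r4}=\chi_{r1}\chi_{r2}\chi_{r3}$. Define lifts $W^\pm$ on $U\times\Gamma$ by the following assignments.

- The matrix of $\chi_0$ has a copy of $R^\pm$ on every line in direction $0$.
- The matrix of $\chi_{rs}$ has a copy of $Q_{rs}$ for every pair in direction $r$. Indices $1$ and $2$ are placed on the pair. The other indices are placed on private nodes of its line, and no private node is used twice.
- In $W^+$ only, row and column $2$ are negated in every copy of $Q_{r1}$.
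- The matrix of the trivial character is $C=\eta\sum_\ell J_\ell+\omega J+\Delta$. Here $J_\ell$ is the all-ones matrix on line $\ell$ and its private nodes, and the diagonal matrix $\Delta$ makes the row sums one.

Take a rational $\eta=O(1/N)$ larger than four times every entry of $|R^\pm|$ and $|Q_{rs}|$. The row sums of $\eta\sum_\ell J_\ell$ are $O(K/N)=o(1)$. For large $N$ and a small rational $\omega>0$, the diagonal of $\Delta$ is positive. Then $W^\pm$ are positive weighted graphs.

Negating a row and the matching column is a similarity. So (3) gives

$$\operatorname{tr}g(W^+)-\operatorname{tr}g(W^-)=p^K\big(\operatorname{tr}g(R^+)-\operatorname{tr}g(R^-)\big)\ne0 .$$

It remains to match $W^+$ and $W^-$. Let $\mathfrak G$ be the group of permutations of $U$ that preserve $X$, the matrix $C$, and the matrix of each $\chi_{rs}$ in $W^-$. Permuting the values of each coordinate while respecting the pairs gives a permutation of $X$. By the symmetry in Lemma A.7, it extends to an element of $\mathfrak G$. So $X$ is a single orbit.

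Color $(a,\gamma)$ by the $\mathfrak G$-orbit of $a$. For $a,b\in U$, let $\mathfrak m^\pm(a,b)$ be the multiset of vectors $|\Gamma|\,F(W^\pm)_{(a,\gamma),(b,\gamma')}$ as $\gamma'$ varies. By (3), it does not depend on $\gamma$. There are three cases.

*Case 1: $a=b$.* Each coefficient $F(S_\chi)_{aa}$ in (3) depends only on the orbit of $a$, and is the same for both signs. For $\chi_0$ this is Step 2. The same therefore holds for $\mathfrak m^\pm(a,a)$ and for the diagonal entry within it.

*Case 2: $a\ne b$, and they are not two points of $X$ on a common line.* At most one nontrivial character contributes to (3), and it is not $\chi_0$. This character takes each sign equally often. Hence $\mathfrak m^+(a,b)=\mathfrak m^-(a,b)$, and this multiset is $\mathfrak G$-invariant.

*Case 3: $a\ne b$ are points of $X$ on a common line.* The matrix $C$ is invariant under all permutations of coordinates and of values, suitably extended to the private nodes. So $F(C)_{ab}$ is one fixed vector $z_0$ for all such pairs.

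The characters $(\chi_{r1},\dots,\chi_{r4})$ are uniformly distributed over the eight sign vectors with product $1$. Let $\mathrm{Ev}_r$ and $\mathrm{Od}_r$ be the sums of $[\sum_s\epsilon_sx_{rs}]$ over sign vectors $\epsilon$ with product $1$ and $-1$, respectively. Sum over all $b\neq a$ on a line with $a$. For a constant $\lambda$ that accounts for the nodes not paired with $a$, we get

$$\sum_b\mathfrak m^+(a,b)=|\Gamma|\,[z_0]\Big(\tfrac12\xi^++\tfrac18\sum_r\mathrm{Od}_r+\lambda[0]\Big),$$

$$\sum_b\mathfrak m^-(a,b)=|\Gamma|\,[z_0]\Big(\tfrac12\xi^-+\tfrac18\sum_r\mathrm{Ev}_r+\lambda[0]\Big).$$

These sums do not depend on $a$. They are equal by (7), since $\mathrm{Ev}_r-\mathrm{Od}_r=\prod_s\sigma(x_{rs})$. All the nodes $b$ involved have the same color.

The three cases, together with $x\in F$, show that $W^+$ and $W^-$ are $F$-matched. By Lemma A.3, the regular graphs $G(W^+)$ and $G(W^-)$ violate condition 3. This proves Theorem 3.4. ∎

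## B Details from Section 4

**Proof of Corollary 4.1.** If $g$ lies in the real span of $F\cup\{1,x\}$, then $\mathcal N(F)\subseteq\mathcal N(\{g\})$.

Otherwise, continuity and finite dimensionality give a finite set $\Lambda\subset\mathbb Q\cap(-1,1)$ on which $g$ is not in that span. The measures on $\Lambda$ that annihilate $F\cup\{1,x\}$ form the kernel of a rational matrix, so they have a rational basis. Some member of this basis does not annihilate $g$. Theorem 3.1 now gives both criteria.

The same kernel is nonzero whenever $|\Lambda|>|F|+2$. So $F$ is not complete, and Theorem 3.2(a) and (c) give the last claim. ∎

**Proof of Corollary 4.2.** Let $F$ be the set of filters used. Then $F^{(2)}$ contains $x^\ell$ for $\ell\le2k$. Every member of $F^{(2)}$ is $O(x^{2k})$ at infinity, so it contains no higher power. Indistinguishable regular graphs have the same degree $d$, and their number of closed walks of length $\ell$ is $d^\ell\operatorname{tr}P^\ell$. Apply Theorem 3.4. ∎

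**Proof of Corollary 4.3.** The Lindemann–Weierstrass theorem states that the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers (Baker, 1975, Theorem 1.4). A rational measure has algebraic atoms and weights. So $\int e^{-t(1-x)}d\mu=0$ forces $\mu=0$. No restriction on the support is used, so the argument applies equally to spectral measures of $L$.

For PageRank, put $z=1/(1-\alpha)$. The filter is a nonzero multiple of $(z-x)^{-1}$. For $\mu\ne0$, its integral is therefore a nonzero multiple of the value at $z$ of a nonzero rational function over $\mathbb Q$. This value cannot vanish when $z$ is transcendental. When $z$ is algebraic, integration maps the infinite-dimensional space $\mathcal M$ into the finite-dimensional $\mathbb Q$-space $\mathbb Q(z)$, so it has a nonzero kernel. ∎
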